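# OPTIMAL BEST-QUERY REGRET FOR BAYESIAN OPTIMIZATION WITH FINITE-FEATURE SURROGATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for Bayesian optimization (BO) usually bound the regret of the best query by that of the average query. For a Gaussian prior with $r$ features, this gives the rate $\tilde O(\sqrt{r/T})$ recently proved for multiverse BO. We determine the optimal worst-case rate under the same model. With $N$ candidates, $T$ distinct queries, prior variances at most $\kappa^2$, noise variance $\sigma^2$, and failure probability $\delta$, it is, up to universal constants,

$$T^{-2/(r-1)}\frac{L}{H+L}\min\left\{\kappa\sqrt{H+L},\ \sigma\sqrt{rL/T}\right\},$$

where $H=\min\{r,\log T\}$ and $L=\min\{r,\log(N/T)\}+\log(e/\delta)$. This holds for $r\ge2$, $4r\le T\le N/2$, and $\delta$ below a universal constant. For fixed $r$, the upper bound is $O(T^{-1/2-2/(r-1)})$ on domains of any size. A policy with two batches attains the rate, and the lower bound covers all adaptive policies. The original upper confidence bound (UCB) rule does not attain it.

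## 1 INTRODUCTION

Finite-feature surrogates reduce Gaussian process (GP) inference to Bayesian linear regression. Multiverse BO (Anonymous, 2027) builds such a surrogate by concatenating features from several kernels. Its main theorem concerns the best-query regret $s_T$, which compares the optimum with the largest true value at an evaluated point. On a finite domain without repeated queries, UCB satisfies

$$s_T\le\sqrt{C_1\beta_T\gamma_T/T}=\tilde O(\sqrt{r/T})\tag{1}$$

with probability $1-\delta$. Section 2 defines these quantities.

The proof of Eq. (1) averages regret over the queries. Cumulative regret in this model can be of order $\sqrt T$ (Rusmevichientong & Tsitsiklis, 2010; Zhu et al., 2026), so averaging cannot improve the exponent $1/2$. However, best-query regret requires only one successful evaluation. A policy can spread its queries over the plausible maximizers, even when noise prevents it from telling them apart. We determine how much this gains. Our contributions are:

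- We give a two-batch policy whose regret bound improves Eq. (1) by a factor of $T^{-2/(r-1)}$ and by further logarithmic factors, up to a universal constant, for every feature map (Section 3 and Theorem 1).
- We prove a lower bound that matches in all six parameters $N,T,r,\kappa,\sigma,\delta$, with no logarithmic gap (Theorem 2).
- We give a version valid at all horizons simultaneously, and show that the UCB rule behind Eq. (1) cannot reach the optimal rate (Section 4.2).

## 2 Preliminaries

**Finite-feature model.** Let $\psi:\mathcal X\to\mathbb R^r$ be a known feature map and $f(x)=\langle\theta,\psi(x)\rangle$. For multiverse BO, $\psi$ is the concatenated map multiplied by the prior standard deviation of the coefficients. We take $r\ge2$ and write $d=r-1$. When $r=1$, querying the two extreme features gives zero regret. Given an initial set $S_0$ and queries $x_1,\dots,x_T$, define

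$$s_T=\max_{x\in\mathcal X}f(x)-\max_{x\in S_0\cup\{x_1,\dots,x_T\}}f(x).$$

**Information gain.** Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\sigma^{-2}\sum_{t\le T}\psi(x_t)\psi(x_t)^\top)$ over input sequences. The other quantities in Eq. (1) are

$$C_1=\frac{8\kappa^2}{\log(1+\kappa^2/\sigma^2)},\qquad \beta_t=2\log\frac{Nt^2\pi^2}{6\delta}.$$

UCB selects the unqueried maximizer of the posterior mean plus $\sqrt{\beta_t}$ posterior standard deviations. Hadamard's inequality gives $C_1\gamma_T/T\le4\kappa^2$.

**Rate parameters.** Throughout,

$$H=\min\{r,\log T\},\qquad L=\min\{r,\log(N/T)\}+\log(e/\delta),\qquad \Lambda=T^{-2/d}\frac{L}{H+L},\tag{2}$$

$$\mathcal R=\Lambda\min\left\{\kappa\sqrt{H+L},\ \sigma\sqrt{rL/T}\right\}.\tag{3}$$

The unsubscripted letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 Optimization by Design and Covering

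The first batch reduces uncertainty. The second is chosen to contain a nearly optimal point for most objectives that remain plausible.

### 3.1 Design Without Replacement

Points already evaluated count toward the best query, so uncertainty matters only at unqueried points. We consider two ways to choose a design $D$ of $\lfloor T/2\rfloor$ new points. Neither uses the responses on $D$.

The *variance variant* repeatedly adds the remaining point of largest posterior variance. The *screening variant*, defined for $T\ge4r$, maximizes $\det\sum_{x\in D}\psi(x)\psi(x)^\top$, computed on the span of $\psi(\mathcal X\setminus S_0)$.

Write $U=\mathcal X\setminus(S_0\cup D)$. Let $\mathcal D$ be the data after the design and $\mu$ the posterior mean.

### 3.2 Screening the Candidates

Let $\hat f$ be the unregularized least-squares prediction from the observations on $D$. The screening variant computes

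$$\Delta=8\sigma\sqrt{\frac rT\log\frac{eN}{T\delta}},\qquad \bar f=\mathbb E\Big[\max_Uf\,\Big|\,\mathcal D\Big],$$

$$F=\{x\in U:\hat f(x)-\mu(x)>\Delta\},\qquad A=\{x\in U:\mu(x)\ge\bar f-3\Delta\}.\tag{4}$$

With high probability, $F$ is small and $F\cup A$ contains a maximizer over $U$. The threshold defining $A$ limits the expected maximum of $f-\mu$ on $A$. The variance variant takes $F=\emptyset$ and $A=U$.

### 3.3 The Full Policy

**Algorithm 1: Design and Cover**

**Input:** Budget $T$, failure probability $\delta$, initial data, and a variant.

1. Query $D$, and compute the posterior and the sets $F,A$.
2. Choose a nonempty $Q\subseteq A$ with $|Q|\le\lceil T/4\rceil$ that minimizes the posterior $(1-\delta/2)$-quantile of $\max_Af-\max_Qf$. If $A$ is empty, take $Q=\emptyset$.
3. Query $Q\cup F$ if $|F|\le T/4$, and $Q$ otherwise. Spend any remaining budget on arbitrary new points.

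The budget suffices because $\lfloor T/2\rfloor+\lceil T/4\rceil+\lfloor T/4\rfloor\le T$.

## 4 Regret Analysis

### 4.1 Assumptions

We keep the model of Anonymous (2027) and allow any acquisition rule.

**Assumption 1 (Domain and queries).** *The domain has $N\ge2$ points, $|S_0|=n_0$, and $1\le T\le N-n_0$. No point is evaluated twice. Each point is chosen using only earlier observations and independent randomness.*

**Assumption 2 (Prior).** *The map $\psi$ is fixed and $\theta\sim\mathcal N(0,I_r)$.*

**Assumption 3 (Noise).** *Evaluations carry independent $\mathcal N(0,\sigma^2)$ errors, independent of $\theta$, with $\sigma>0$.*

**Assumption 4 (Feature norms).** *There is $\kappa>0$ with $\|\psi(x)\|\le\kappa$ for all $x$.*

### 4.2 Posterior Covering and Simple Regret

The upper bound rests on the following lemma, which is uniform in the Gaussian mean.

**Lemma 1 (Gaussian covering).** *Let $f_x(z)=\langle a_x,m+z\rangle$ for $x\in A$, where $1\le|A|\le N$, $\|a_x\|\le\tau$, $m\in\mathbb R^r$, and $z\sim\mathcal N(0,I_r)$. Put $w=\mathbb E\max_{x\in A}\langle a_x,z\rangle$. For an integer $1\le b\le N$ and $\delta\in(0,1)$, evaluate Eq. (2) at $T=b$. Then there is a deterministic $Q\subseteq A$ with $|Q|\le b$ such that, with probability at least $1-\delta$,*

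$$\max_{x\in A}f_x(z)-\max_{x\in Q}f_x(z)\le C\Lambda\,(w+\tau\sqrt L).$$

**Theorem 1 (Best-query upper bound).** *Under Assumptions 1–4, let $\delta\in(0,1)$. With probability at least $1-\delta$, the variance variant satisfies*

$$s_T\le C\,T^{-2/(r-1)}\sqrt{\frac{L}{H+L}}\sqrt{\frac{C_1L\gamma_T}{T}}.\tag{5}$$

*If $T\ge4r$, then with probability at least $1-\delta$ the screening variant satisfies*

$$s_T\le C\,T^{-2/(r-1)}\frac{L}{H+L}\,\sigma\sqrt{\frac{rL}{T}}.\tag{6}$$

*In particular, for $T\ge4r$, the variant with the smaller bound achieves $s_T\le C\mathcal R$.*

*Proof sketch.* Consider the region of $z$ where candidate $x$ beats its competitors by a margin, and translate it in the direction $a_x$. The translated regions are separated in Euclidean distance, so isoperimetry forces most of them to have small probability. Discarding such candidates gives Lemma 1 when $L$ is small relative to $H$. Concentration and a packing argument handle the other cases. The design controls $\tau$, and screening ensures $w\le C\tau\sqrt L$. Appendices A.1 and A.2 give the full proofs.

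Since $L\le\beta_T$, Eq. (5) is at most $CT^{-2/(r-1)}$ times Eq. (1) for every feature map.

**Theorem 2 (Matching lower bound).** *There are universal constants $c,\delta_0>0$ with the following property. Let $n_0=0$, $2\le r\le T\le N/2$, $\kappa,\sigma>0$, and $0<\delta\le\delta_0$. There is an instance satisfying Assumptions 1–4 on which every policy has*

$$\mathbb P(s_T\ge c\mathcal R)>\delta.$$

*Proof sketch.* We place features at random on a small sphere. If $\log(e/\delta)$ dominates $L$, shifting $\theta$ toward an unqueried feature creates a large gap at a limited cost in probability. Otherwise, a stopping argument shows that the policy is likely to miss every feature in a cap around $\theta$. Appendix A.3 gives the full proof.

**Corollary 1 (Dependence on dimension and domain size).** *Fix $\delta=\delta_0$, and let $n_0=0$, $4r\le T\le N/2$, and $\kappa\ge\sigma\sqrt{r/T}$. The smallest regret bound achievable with probability $1-\delta$ for all feature maps has the following order.*

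| Budget | Domain size | Optimal order |
|---|---|---|
| $T\le e^r$ | $N\le T^2$ | $\sigma\sqrt{r/T}\,\log^{3/2}(N/T)/\log T$ |
| $T\le e^r$ | $N\ge T^2$ | $\sigma\sqrt{r\min\{r,\log N\}/T}$ |
| $T\ge e^r$ | $N\le e^rT$ | $\sigma r^{-1/2}\log^{3/2}(N/T)\,T^{-1/2-2/(r-1)}$ |
| $T\ge e^r$ | $N\ge e^rT$ | $\sigma r\,T^{-1/2-2/(r-1)}$ |

Each row follows by substitution in Eq. (3). The second is the familiar rate for recommending one point after an optimal design. The other three quantify the benefit of having many queries.

**Unknown horizons.** Equation (1) holds at all horizons simultaneously. Our bounds have this property after adding a term of order $\log\log T$ to $L$.

**Corollary 2 (All horizons).** *Under Assumptions 1–4, one policy satisfies the following with probability at least $1-\delta$. For every admissible $T$, Eq. (5) holds with $\delta$ replaced by $\delta/(2+\log_2T)^2$ in $L$. For $T\ge16r$, so does Eq. (6).*

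**The role of acquisition.** For fixed $r$, a sharper analysis of the original rule could not give Theorem 1.

**Proposition 1 (UCB is suboptimal).** *For $n_0=0$, $N>T$, and any $\delta\in(0,1)$, there is an instance with distinct feature vectors on which UCB has $s_T\ge\frac12\min\{\kappa,\sigma/(10\sqrt T)\}$ with probability at least $0.14$.*

## 5 Related Work

**Cumulative regret.** Equation (1) adapts the GP-UCB analysis of Srinivas et al. (2010). Russo & Van Roy (2016) bound the Bayesian regret of Thompson sampling by $O(\sqrt{rT\log N})$. For Gaussian priors, Zhu et al. (2026) obtain $\tilde O(\sigma r\sqrt T)$ plus a burn-in term, together with lower bounds. Dividing these guarantees by $T$ gives best-query bounds with exponent $1/2$. Theorem 1 improves that exponent at every fixed rank.

**Simple regret.** Vakili et al. (2021) analyze maximum-variance sampling, and Maiti et al. (2026) study the identification of one nearly optimal arm in linear bandits through Gaussian width. Komiyama et al. (2021) obtain $1/T$ asymptotics for a fixed prior on a fixed set of arms, and note that priors depending on $T$ can force $T^{-1/2}$. Our bounds hold uniformly over feature maps and domains. Best-query rates for noiseless objectives are studied by Bull (2011) and Wang et al. (2026). We know of no earlier matching best-query bounds for the noisy finite-rank model.

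**Convex approximation and design.** The exponent $2/(r-1)$ is classical in polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975) and appears in regret-minimizing sets (Agarwal et al., 2017). Our Lemma 2 adapts the classical packing argument to a ball with an arbitrary center. The translation used there and in Lemma 3 is Minty's (1962) parametrization of a monotone map. Related questions include deleting polytope vertices (Reisner et al., 2001), sparsifying Gaussian suprema (De et al., 2024; Nadimpalli, 2026), and selecting a committee that outsiders rarely beat (Jiang et al., 2020). Our halving step follows the argument for dominating sets in tournaments (Megiddo & Vishkin, 1988). The design's leverage bound is due to Madan et al. (2019), and the short proof we give also appears in Fampa & Lee (2026). The new ingredients are Lemma 1 with dimension-free constants, the screening step, and the adaptive lower bound.

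## 6 Conclusion

For Gaussian finite-feature priors, Eq. (3) is the optimal worst-case best-query regret up to universal constants. Two batches suffice to attain it. The gain over Eq. (1) comes from choosing queries that jointly cover the plausible maximizers.

## Limitations and Future Work

Like Eq. (1), our results concern the best true value evaluated, which the policy may be unable to identify. The constants are large, and we claim neither practical speedups nor an efficient implementation of the subset searches in Algorithm 1. The bounds match for $4r\le T\le N/2$ and $\delta\le\delta_0$. The hard instances depend on $T$, so a fixed instance can admit faster convergence.

## A Mathematical Appendix

Write $\nu$ for standard Gaussian measure on $\mathbb R^r$, $\varphi$ for its density, and $\bar\Phi$ for the scalar Gaussian upper tail. Let $\mathbb B$ be the closed unit ball and $\omega_k$ the volume of the unit ball in $\mathbb R^k$, so that $\omega_r\le2\omega_d$. We use the following standard results (Boucheron et al., 2013; Gardner, 2002; Talagrand, 1996; Vershynin, 2018).

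- **Concentration.** A centered $\tau$-Lipschitz function of $z\sim\nu$ exceeds $s\ge0$ with probability at most $e^{-s^2/(2\tau^2)}$. The expected maximum of $k$ such functions is at most $\tau\sqrt{2\log k}$.
- **Isoperimetry.** If $\nu(B)=\bar\Phi(s)$, then $\nu(B+\eta\mathbb B)\ge\bar\Phi(s-\eta)$.
- **Brunn–Minkowski and Prékopa.** For nonempty convex sets in $\mathbb R^k$, $\operatorname{vol}^{1/k}$ is superadditive under Minkowski addition. For convex $B$, the map $y\mapsto\nu(B-y)$ is log-concave.
- **Transportation.** The quadratic Wasserstein distance satisfies $\mathcal W_2^2(\nu,\nu(\cdot\mid B))\le2\log(1/\nu(B))$.
- **Gaussian matrices.** A standard Gaussian $k\times r$ matrix has expected operator norm at most $\sqrt k+\sqrt r$.

For probability laws $P,P'$ and an event $E$, data processing gives

$$\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2.\tag{7}$$

For a unit vector $\xi$, applying Jensen's inequality to $e^{\lambda\langle z,\xi\rangle}$ and optimizing $\lambda$ gives

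$$\mathbb E[\langle z,\xi\rangle\mid z\in B]\le\sqrt{2\log(1/\nu(B))}.\tag{8}$$

### A.1 Gaussian Covering

We use the notation of Lemma 1 and may assume $\tau>0$. Both auxiliary lemmas rely on

$$\|(z+\lambda a)-(z'+\lambda a')\|^2\ge4\lambda\langle a-a',z-z'\rangle.\tag{9}$$

#### A.1.1 Uniform Approximation on a Ball

**Lemma 2.** *For $\rho>0$ and an integer $b\ge1$, some $Q\subseteq A$ with $|Q|\le b$ satisfies*

$$\max_Af_x(z)-\max_Qf_x(z)\le u:=2500\,\tau\rho\, b^{-2/d}\qquad\text{for all }z\in\rho\mathbb B.$$

*Proof.* Set $\eta=50\rho b^{-1/d}$ and $\lambda=\rho/\tau$, so $\lambda u=\eta^2$. A maximizer of $\langle a_x,m\rangle$ has error at most $2\tau\rho$, which suffices if $\eta\ge2\rho$. Assume $\eta<2\rho$.

Start with any $z_1\in\rho\mathbb B\setminus\{-m\}$ and select a maximizer $x_1$ at $z_1$. While the selected set has error greater than $u$ at some $z_k\in\rho\mathbb B$, add a maximizer $x_k$ at $z_k$. Necessarily $z_k\ne-m$. Let $I_k$ be the segment of length $\rho$ from $z_k$ in the direction $m+z_k$.

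Moving from $z_k$ along $I_k$ multiplies all values $f_x$ by a common factor of at least one. Hence, for $j<k$, $y\in I_k$, and $y'\in I_j$,

$$f_{x_k}(y)-f_{x_j}(y)>u,\qquad f_{x_j}(y')-f_{x_k}(y')\ge0.$$

Adding gives $\langle a_{x_k}-a_{x_j},y-y'\rangle>u$. By Eq. (9), the $\eta$-neighborhoods of the segments $I_k+\lambda a_{x_k}$ are disjoint. Each has volume at least $\rho\omega_d\eta^d$ and lies in $5\rho\mathbb B$. Their number is therefore at most $10(5\rho/\eta)^d=10^{1-d}b\le b$. □

#### A.1.2 Most Candidates Rarely Win by a Margin

**Lemma 3.** *Consider $n$ candidates. Put $h=\min\{r,\log n\}$, and suppose $1\le\ell\le h/50$ and $W\ge\tau\sqrt\ell$. Let $\Omega\subseteq2\sqrt r\,\mathbb B$ be a convex set on which $\max_i\langle a_i,z\rangle\le W$. With $K=3200$, define*

$$u=\frac{K^2W\ell}{2h}\,n^{-2/d},\qquad B_i=\Big\{z\in\Omega:f_i(z)>\max_{j\ne i}f_j(z)+u\Big\}.$$

*Then $\nu(B_i)\le4e^{-\ell}/n$ for at least half of the indices.*

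*Proof.* Set $\lambda=\ell/W$ and $\eta=K\ell n^{-1/d}/\sqrt h$, so $\eta^2=2\lambda u$ and $\lambda\tau\le\sqrt\ell$. The translate $B_i'=B_i+\lambda a_i$ is convex, lies in $3\sqrt r\,\mathbb B$, and satisfies

$$\nu(B_i')=\int_{B_i}e^{-\lambda\langle a_i,z\rangle-\lambda^2\|a_i\|^2/2}\,\nu(\mathrm dz)\ge e^{-2\ell}\nu(B_i).$$

For $z\in B_i$ and $z'\in B_j$ with $i\ne j$, we have $\langle a_i-a_j,z-z'\rangle>2u$. By Eq. (9), the sets $E_i=B_i'+\eta\mathbb B$ are disjoint. The cells $\mathcal K_i=\{z:f_i(z)>\max_{j\ne i}f_j(z)\}$ are also disjoint. Thus at least half of the indices satisfy both

$$\nu(E_i)\le\frac4n,\qquad \operatorname{vol}(\mathcal K_i\cap4\sqrt r\,\mathbb B)\le\frac4n\,\omega_r(4\sqrt r)^r.\tag{10}$$

Fix such an index with $\nu(B_i)>0$. It suffices to show that $\nu(B_i')\le4e^{-3\ell}/n$.

*Case 1: $n^{1/d}\le K/3$.* Define $s$ by $\bar\Phi(s)=4/n$. Since $\log n\ge50$, we have $s\ge\sqrt{\log n}$, and hence $s\eta\ge3\ell$. Isoperimetry gives

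$$\nu(B_i')\le\bar\Phi(s+\eta)\le e^{-s\eta}\bar\Phi(s)\le4e^{-3\ell}/n.$$

*Case 2: $n^{1/d}>K/3$.* Now $h=r$ and $\eta\le3\ell/\sqrt r$. Let $v$ be the unit vector in the direction $m+z$ for some $z\in B_i$. Since $\mathcal K_i+m$ is a convex cone containing $v$,

$$B_i+[0,2\sqrt r]\,v\subseteq\mathcal K_i\cap4\sqrt r\,\mathbb B.$$

By Fubini's theorem and Eq. (10), the projection of $B_i$ onto $v^\perp$ has $d$-dimensional volume at most

$$16\,\omega_d(4\sqrt r)^d/n\le\omega_dR^d,\qquad R=64\sqrt r\,n^{-1/d}.$$

The same bound holds for every slice of $B_i'$ parallel to $v^\perp$. Note that $\eta/R=50\ell/r\le1$. Applying Brunn–Minkowski in each slice shows that every convex $J\subseteq B_i'$ satisfies

$$\operatorname{vol}(J+\eta\mathbb B)\ge(1+\eta/R)^d\operatorname{vol}(J)\ge2^{50\ell d/r}\operatorname{vol}(J)\ge e^{17\ell}\operatorname{vol}(J).$$

A move of length at most $\eta$ from $B_i'$ decreases $\log\varphi$ by at most $3\sqrt r\eta+\eta^2/2\le10\ell$. For $J_s=B_i'\cap\{\varphi>s\}$, it follows that

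$$J_s+\eta\mathbb B\subseteq E_i\cap\{\varphi>se^{-10\ell}\}.$$

Integrating volumes over $s>0$ gives $e^{17\ell}\nu(B_i')\le e^{10\ell}\nu(E_i)$. Equation (10) completes the proof. □

#### A.1.3 Proof of Lemma 1

*Case 1: $L\ge H/500$ and $\log b\le r$.* Here $\Lambda\ge e^{-4}/501$. Select one maximizer $\hat x$ of $\langle a_x,m\rangle$. Its error is at most $\max_x\langle a_x-a_{\hat x},z\rangle$, which is $2\tau$-Lipschitz and has mean $w$. With probability at least $1-\delta$, the error is at most $w+2\tau\sqrt{2L}$.

*Case 2: $L\ge H/500$ and $\log b>r$.* Here $r\le500L$ and $\Lambda\ge b^{-2/d}/501$. Apply Lemma 2 with $\rho=\sqrt r+\sqrt{2L}\le24\sqrt L$. Concentration gives $\nu(\rho\mathbb B)\ge1-\delta$.

*Case 3: $L<H/500$.* Then $L<r$, so $L=\log(eN/(b\delta))$. Put

$$J=\lceil\log_2(2N/b)\rceil\le2L,\qquad n=\lceil b/(2J)\rceil,\qquad \ell=5L,\qquad W=w+\tau\sqrt{2\ell}.$$

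We have $n\ge b/(4L)\ge\sqrt b$. Therefore $h=\min\{r,\log n\}\ge H/2$ and $\ell\le h/50$. Also $n^{-2/d}\le r^{2/d}b^{-2/d}\le4b^{-2/d}$. The margin in Lemma 3 thus satisfies $u\le C\Lambda(w+\tau\sqrt L)$. Take

$$\Omega=\Big\{z:\|z\|\le2\sqrt r,\ \max_A\langle a_x,z\rangle\le W\Big\}.$$

Concentration gives $\nu(\Omega^c)\le e^{-r/2}+e^{-5L}\le\delta/2$.

Say that a set $S$ *covers* $x$ if $\nu(\Omega\cap\{f_x>\max_{y\in S}f_y+u\})\le4e^{-\ell}/n$. Consider any $A'\subseteq A$ with at least $n$ elements. Apply Lemma 3 to each of its $n$-element subsets. Among all pairs $(S,x)$ with $S\subset A'$, $|S|=n-1$, and $x\in A'\setminus S$, at least half have $S$ covering $x$. Hence some $S$ covers at least half of $A'\setminus S$.

Start from $A'=A$ and $Q=\emptyset$. While $|A'|>b/2$, which implies $|A'|\ge n$, add such an $S$ to $Q$. Remove from $A'$ both $S$ and the points it covers. Each round at least halves $A'$, so there are at most $J$ rounds. Finally, add the remaining points to $Q$. Then $|Q|\le J(n-1)+b/2\le b$.

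Every point outside $Q$ is covered by a subset of $Q$. By a union bound, the error exceeds $u$ with probability at most

$$\frac\delta2+\frac{4N}{n}e^{-5L}\le\frac\delta2+16L\delta e^{-4L-1}\le\delta.\qquad\square$$

### A.2 Proofs of the Upper Bounds

Condition throughout on the initial data. The law of $\theta$ is then Gaussian, with positive definite covariance at most $I_r$. Put $k=\lfloor T/2\rfloor$.

#### A.2.1 Uncertainty After the Design

**Variance variant.** Extend the selection rule by one hypothetical step, and let $v_1\ge\dots\ge v_{k+1}$ be the selected variances. Initial data can only reduce these variances, so the determinant lemma gives

$$\frac12\sum_{t\le k+1}\log(1+v_t/\sigma^2)\le\gamma_{k+1}\le\gamma_T.$$

Since $v_t\le\kappa^2$, concavity of the logarithm gives $\sum_tv_t\le C_1\gamma_T/4$. Every posterior variance on $U$ is at most $v_{k+1}$, and hence at most

$$\tau^2=C_1\gamma_T/(2T).\tag{11}$$

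**Screening variant.** Work in the span of $\psi(\mathcal X\setminus S_0)$, which we may assume is nonzero. Since $k\ge r$, the matrix $V=\sum_{y\in D}\psi(y)\psi(y)^\top$ is invertible on this span.

Fix $x\in U$ and set $V'=V+\psi(x)\psi(x)^\top$. The $k+1$ leverages $\psi(y)^\top V'^{-1}\psi(y)$, for $y\in D\cup\{x\}$, sum to at most $r$. Deleting a point multiplies $\det V'$ by one minus its leverage. By maximality of $D$, the point $x$ has the smallest leverage, which is at most $r/(k+1)$. The Sherman–Morrison formula gives

$$\psi(x)^\top V^{-1}\psi(x)\le\frac r{k+1-r}\le\frac{4r}T.$$

Thus the least-squares error $\hat\varepsilon=\hat f-f$ is a centered Gaussian vector on $U$, independent of $f$, with variances at most

$$\tau^2=4\sigma^2r/T.\tag{12}$$

The posterior variance of $f(x)$ equals that of $\hat\varepsilon(x)$ and is at most $\tau^2$. Moreover, $\hat f(x)-\mu(x)=\mathbb E[\hat\varepsilon(x)\mid\mathcal D]$ is centered Gaussian with variance at most $\tau^2$.

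#### A.2.2 Proof of Theorem 1

Let $\Sigma$ be the posterior covariance. Given $\mathcal D$, write $\theta=\Sigma^{1/2}(m+z)$ and $a_x=\Sigma^{1/2}\psi(x)$. Then $\|a_x\|\le\tau$ on $U$.

Apply Lemma 1 with budget $\lceil T/4\rceil$ and failure probability $\delta/2$. These substitutions increase $L$ by at most $\log8$ and decrease $H$ by at most $\log4$. Since $L\ge1$ and $2/d\le2$, they affect the bound only by a universal factor. Consequently, whenever $A\ne\emptyset$, with conditional probability at least $1-\delta/2$,

$$\max_Af-\max_Qf\le C\Lambda(w+\tau\sqrt L),\qquad w=\mathbb E\Big[\max_A(f-\mu)\,\Big|\,\mathcal D\Big].\tag{13}$$

All points outside $U$ have been evaluated. The left side therefore bounds $s_T$ whenever $A$ contains a maximizer over $U$.

In the variance variant, $A=U$ and

$$w\le\tau\min\{\sqrt r,\sqrt{2\log N}\}\le\tau\sqrt{2(H+L)}.$$

Equations (11) and (13) prove Eq. (5).

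In the screening variant, set $L_0=\log(eN/(T\delta))$, so $\Delta=4\tau\sqrt{L_0}$. Let $x^\circ$ maximize $f$ on $U$, with a fixed rule for ties. Then

$$\mathbb P(|F|>T/4)\le\frac{4N}Te^{-8L_0},\qquad \mathbb P(\hat\varepsilon(x^\circ)<-\Delta)\le e^{-8L_0},\qquad \mathbb P(f(x^\circ)<\bar f-\Delta)\le e^{-8L_0}.$$

The first bound is Markov's inequality. The second uses the independence of $\hat\varepsilon$ and $f$. The third is concentration under the posterior. Their sum is at most $6e^{-7L_0}\le\delta/2$.

Outside these events, either $x^\circ\in F$ is queried and $s_T=0$, or

$$\mu(x^\circ)\ge\hat f(x^\circ)-\Delta\ge f(x^\circ)-2\Delta\ge\bar f-3\Delta,$$

so $x^\circ\in A$. By Eq. (4), $w\le\bar f-\min_A\mu\le3\Delta$. Also $w\le\tau\sqrt r$. Since $\min\{r,L_0\}\le L$, we obtain $w\le12\tau\sqrt L$. Equations (12) and (13) prove Eq. (6).

The final assertion follows from $C_1\gamma_T/T\le4\kappa^2$. □

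#### A.2.3 Proof of Corollary 2

In epoch $j=0,1,\dots$, run Algorithm 1 with budget $2^j$ and failure probability $\delta/((j+1)(j+2))$. Use the available variant with the smaller bound, and treat all earlier observations as initial data. If fewer than $2^j$ points remain, query them in any order. The failure probabilities sum to at most $\delta$.

At time $T$, the last completed epoch has budget in $(T/4,T]$ and failure parameter at least $\delta/(2+\log_2T)^2$. Regret is nonincreasing, $\gamma_T$ is nondecreasing, and both bounds increase with $L$. As in Appendix A.2.2, changing the budget by a factor of at most four costs a universal factor. □

### A.3 Proofs of the Lower Bounds

#### A.3.1 Three Geometric Estimates

For a unit vector $\xi$ and $t\in[0,1)$, define the convex cone $\mathcal C(\xi,t)=\{\theta:\langle\theta,\xi\rangle\ge t\|\theta\|\}$. Write $\pi(t)$ for its Gaussian measure and $t(p)$ for the inverse function on $(0,1/2]$.

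**Lemma 4 (Spherical caps).** *We have*

$$1-t(p)^2\ge p^{2/d},\qquad d\,t(p)^2\le2\log(1/p),\qquad -(\log\pi)'(t)\le\frac{\sqrt{d(d\,t^2+2)}}{1-t^2}.$$

*Proof.* One coordinate of a uniform unit vector has density $c_r(1-s^2)^{d/2-1}$. Substituting $1-s^2=(1-t^2)e^{-2y/d}$ gives

$$\pi(t)=\frac{c_r}d(1-t^2)^{d/2}\int_0^\infty\frac{e^{-y}\,\mathrm dy}{\sqrt{1-(1-t^2)e^{-2y/d}}}.$$

The integral decreases in $t$, so $\pi(t)\le\frac12(1-t^2)^{d/2}$. This proves the first two claims. The expression under the square root is at most $t^2+2y/d$. By Jensen's inequality, the integral is at least $(t^2+2/d)^{-1/2}$, which proves the third. □

**Lemma 5 (Random features).** *Let $\xi_1,\dots,\xi_n$ be independent uniform unit vectors, $r\le k\le n$, and $v>0$. With probability at least $1/2$,*

$$\frac1k\sum_{i\in S}\xi_i^\top G\xi_i\le\frac{96}r\left(v+\log\frac{en}k\right)$$

*for every $k$-element set $S$ and every $0\preceq G\preceq I$ with $\operatorname{tr}G\le v$.*

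*Proof.* For a $k\times r$ matrix $X$, let $g(X)=\sup_G\|XG^{1/2}\|_F$. This function is a seminorm, is 1-Lipschitz in Frobenius norm, and is at most $\sqrt v\|X\|_{\rm op}$.

Write $\xi_i=z_i/\|z_i\|$ with $z_i\sim\nu$. Let $X_S$ and $Z_S$ have rows $\xi_i$ and $z_i$, respectively, for $i\in S$. Norms are independent of directions, and $\mathbb E\|z_i\|\ge\sqrt r/2$. Conditional Jensen's inequality and concentration give

$$\frac{\sqrt r}2\,\mathbb E\max_Sg(X_S)\le\mathbb E\max_Sg(Z_S)\le2\sqrt{vk}+\sqrt{2k\log(en/k)}.$$

The right side is at most $\sqrt{6k(v+\log(en/k))}$. Apply Markov's inequality and square. □

**Lemma 6 (Posterior mass of a cone).** *Let $\mathcal C=\mathcal C(\xi,t)$ with $t\le1/2$, and put $s=\mathbb E_\nu[\langle z,\xi\rangle\mid z\in\mathcal C]$. If $\theta\sim\mathcal N(m,I-G)$, where $0\preceq G\preceq I$ and $\operatorname{tr}G\le v$, then*

$$\mathbb P(\theta\in\mathcal C,\ \|\theta\|\ge\sqrt r/2)\le4\pi(t)\exp\left(s\langle m,\xi\rangle+4stv/\sqrt r\right).$$

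*Proof.* Let $\zeta\sim\mathcal N(0,G)$ be independent, and fix $\theta$ in the stated event. By Markov's inequality and symmetry, with probability at least $1/4$,

$$\|\zeta\|^2\le2v\qquad\text{and}\qquad\langle\zeta,\xi-t\theta/\|\theta\|\rangle\ge0.$$

Using $\|\theta+\zeta\|\le\|\theta\|+(2\langle\theta,\zeta\rangle+\|\zeta\|^2)/(2\|\theta\|)$, we then obtain

$$\langle\theta+\zeta,\xi\rangle-t\|\theta+\zeta\|\ge-2tv/\sqrt r.$$

Adding $\eta\xi$ to $\theta+\zeta$ raises the left side by at least $\eta/2$. For $\eta=4tv/\sqrt r$, it follows that $\theta+\zeta+\eta\xi\in\mathcal C$. Since $\theta+\zeta\sim\mathcal N(m,I)$, the probability in the lemma is at most $4\nu(\mathcal C-m-\eta\xi)$.

The function $y\mapsto\log\nu(\mathcal C-y)$ is concave. Its gradient at zero is $\mathbb E_\nu[z\mid z\in\mathcal C]=s\xi$. Bounding it by its tangent proves the claim. □

#### A.3.2 Proof of Theorem 2

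Fix $c_0=10^{-4}$ and a sufficiently small universal $c_1\le c_0/10$. Put

$$\ell=\min\{r,\log(N/T)\},\qquad \alpha=\frac{c_1L}{H+L},\qquad \tau^2=\min\{\kappa^2,\alpha\sigma^2r/T\}.$$

Our instances have features $\tau\xi_1,\dots,\tau\xi_n$ for unit vectors $\xi_i$. The remaining $N-n$ features are zero. Since $\mathcal R\le c_1^{-1/2}\tau T^{-2/d}L/\sqrt{H+L}$, it suffices to prove that, with probability greater than $\delta$,

$$s_T\ge c\,\tau T^{-2/d}L/\sqrt{H+L}.\tag{14}$$

In both cases below, the vectors are fixed before the policy is chosen.

**Case I: $\ell\le\log(e/\delta)$.** Here $L\le2\log(e/\delta)$.

*Construction.* Take $n=2T$, $p=1/(100n)$, and $t=t(p)$. Draw the $\xi_i$ independently and uniformly, and let

$$Y_i=\mathcal C(\xi_i,t)\setminus\bigcup_{j\ne i}\mathcal C(\xi_j,t).$$

Call $i$ *isolated* if $\nu(Y_i)\ge p/2$ and $\langle\xi_i,\xi_j\rangle<t$ for all $j\ne i$. The expected mass removed from $\mathcal C(\xi_i,t)$ is at most $np^2$, so the first condition fails with probability at most $0.02$. The second fails with probability at most $0.01$. By Markov's inequality, at least $3n/4$ indices are isolated with probability at least $0.88$. Using Lemma 5 with $k=n$ and $v=1$, fix such vectors that also satisfy

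$$\sum_i\xi_i\xi_i^\top\preceq(192n/r)I.\tag{15}$$

Any policy leaves at least $n/4$ isolated indices unqueried. Therefore at least $n/8$ isolated indices are each unqueried with probability at least $1/8$. Fix one such index $i$.

*Creating a gap.* Put $\eta=c_1L/\sqrt{H+L}$ and $Y_i'=Y_i+\eta\xi_i$. For $\theta\in Y_i'$, candidate $i$ beats every other point, including those with zero features, by at least $\tau\eta(1-t)$. In particular, these sets are disjoint for different isolated indices. Lemma 4 gives $1-t\ge p^{2/d}/2\ge cT^{-2/d}$. Thus Eq. (14) holds whenever $\theta\in Y_i'$ and $i$ is unqueried.

The set $Y_i$ is invariant under positive scaling, so conditioning on it preserves the law of $\|\theta\|$. Together with Eq. (8), this gives

$$\mathbb E[\langle\theta,\xi_i\rangle\mid Y_i]\le\min\{\sqrt r,\sqrt{2\log(2/p)}\}\le C\sqrt{H+L}.$$

By Jensen's inequality,

$$\nu(Y_i')=\int_{Y_i}e^{-\eta\langle\theta,\xi_i\rangle-\eta^2/2}\,\nu(\mathrm d\theta)\ge\frac p2e^{-Cc_1L}.\tag{16}$$

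Here and in the rest of Case I, $C$ does not depend on $c_1$.

*Hiding the gap.* Let $\nu_i=\nu(\cdot\mid Y_i')$. We claim that $\mathcal W_2^2(\nu,\nu_i)\le C(H+L)$. If $\log T\le r$, this follows from Eq. (16) and the transportation inequality. Otherwise $H=r$. A sample from $\nu_i$ has the form $\eta\xi_i+y$, where $y$ has density proportional to $\mathbf 1_{Y_i}(y)\varphi(y)e^{-\eta\langle y,\xi_i\rangle}$. The last factor is nonincreasing along each ray of $Y_i$, so $\mathbb E\|y\|^2\le r$. Hence $\mathcal W_2(\nu,\nu_i)\le2\sqrt r+\eta$, which proves the claim.

Let $P_\theta$ be the law of the history given $\theta$, and let $P_\nu,P_{\nu_i}$ be the corresponding mixtures. Queries do not repeat, so the chain rule and Eq. (15) give

$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac{\tau^2}{2\sigma^2}\sum_j\langle\xi_j,\theta-\theta'\rangle^2\le192\alpha\|\theta-\theta'\|^2.$$

Joint convexity, applied to an optimal coupling, yields $\mathrm{KL}(P_\nu\|P_{\nu_i})\le Cc_1L$. By Eq. (7), index $i$ is unqueried under $P_{\nu_i}$ with probability at least $2^{-8}e^{-Cc_1L}$.

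Summing over the chosen indices shows that Eq. (14) has probability at least

$$\frac n8\cdot\frac p2\cdot2^{-8}e^{-Cc_1L}=c_2e^{-Cc_1L},\qquad c_2=2^{-8}/1600.$$

Choose $c_1$ so that $Cc_1\le1/4$. The probability is then at least $c_2\sqrt{\delta/e}$, which exceeds $\delta$ if $\delta_0<c_2^2/e$.

**Case II: $\ell>\log(e/\delta)$.** Here $L\le2\ell$. By decreasing $\delta_0$, we may assume $r\ge\ell\ge40$.

*Construction.* Set

$$n=\lfloor Te^\ell\rfloor,\qquad p_-=e^{-3\ell/4}/T,\qquad p_+=e^{-7\ell/8}/T,\qquad t_\pm=t(p_\pm).$$

For independent uniform $\xi_i$, the expected Gaussian mass outside $\bigcup_i\mathcal C(\xi_i,t_+)$ is at most $e^{-np_+}\le1/100$. By Markov's inequality and Lemma 5, fix vectors for which this mass is at most $1/10$ and

$$\frac1T\sum_{i\in S}\xi_i^\top G\xi_i\le q:=96(\alpha+L/r)\tag{17}$$

whenever $|S|=T$, $0\preceq G\preceq I$, and $\operatorname{tr}G\le\alpha r$.

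Let $\mathcal E$ be the event that $\|\theta\|\ge\sqrt r/2$ and $\theta\in\mathcal C(\xi_i,t_-)$ for some queried $i$. We show that $\mathbb P(\mathcal E)\le1/4$ for every policy.

*Bounding $\mathbb P(\mathcal E)$ when $H+L\ge c_0r$.* Each query contributes at most $\tau^2/(2\sigma^2)$ to the mutual information between $\theta$ and the history. The total is at most $\alpha r/2\le\ell/10$. Under the product of their marginal laws, $\mathcal E$ has probability at most $Tp_-=e^{-3\ell/4}$. Equation (7) gives

$$\mathbb P(\mathcal E)\le\frac{\ell/10+\log2}{3\ell/4}\le\frac14.$$

*Bounding $\mathbb P(\mathcal E)$ when $H+L<c_0r$.* Now $H=\log T$, so $\log(1/p_-)\le H+L$. Lemma 4 gives $t_-^2\le4(H+L)/r\le1/4$. For $t=t_-$, the quantity $s$ in Lemma 6 satisfies $s^2\le2(H+L)$ by Eq. (8).

Let $\mathcal F_k$ contain the policy's randomness and the first $k$ observations. Write the posterior as $\mathcal N(m_k,I-G_k)$. The matrices $G_k$ increase from zero and satisfy

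$$G_k\preceq I,\qquad \operatorname{tr}G_k\le T\tau^2/\sigma^2\le\alpha r,$$

because $I-(I+V)^{-1}\preceq V$ for $V\succeq0$. Query $k+1$ and $G_{k+1}$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the increment $m_{k+1}-m_k$ has law $\mathcal N(0,G_{k+1}-G_k)$.

Define the stopping time $k_i$ as the first $k\in\{0,\dots,T-1\}$ at which query $k+1$ is $i$ or $\xi_i^\top G_{k+1}\xi_i>q$. Set $k_i=T$ if there is no such time. By Eq. (17), fewer than $T$ indices have $\xi_i^\top G_T\xi_i>q$. Hence at most $2T$ indices have $k_i<T$.

The process $\exp(2s\langle m_k,\xi_i\rangle-2s^2\xi_i^\top G_k\xi_i)$ is a martingale with mean one. Since $\xi_i^\top G_{k_i}\xi_i\le q$, optional stopping gives

$$\mathbb E\exp(2s\langle m_{k_i},\xi_i\rangle)\le e^{2s^2q}.$$

Every queried index has $k_i<T$. Apply Lemma 6 conditionally on $\mathcal F_{k_i}$, and then Cauchy–Schwarz, to obtain

$$\mathbb P(\mathcal E)\le4p_-\exp\left(s^2q+4st_-\alpha\sqrt r\right)\sum_i\mathbb P(k_i<T)^{1/2}.$$

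The exponent is at most $192(c_1+c_0)L+12c_1L\le\ell/8$. The sum is at most $\sqrt{2Tn}\le\sqrt2\,Te^{\ell/2}$. Therefore $\mathbb P(\mathcal E)\le4\sqrt2\,e^{-\ell/8}\le1/4$.

*The resulting gap.* Chebyshev's inequality gives $\mathbb P(\|\theta\|<\sqrt r/2)\le32/(9r)<1/10$. Thus, with probability greater than $1/2$, we have $\|\theta\|\ge\sqrt r/2$, some point has value at least $\tau t_+\|\theta\|$, and all queries have value at most $\tau t_-\|\theta\|$. On this event,

$$s_T\ge\tau\sqrt r\,(t_+-t_-)/2.$$

Lemma 4 gives $d\,t_+^2\le\min\{r,2\log T+2\ell\}\le2(H+L)$ and $1-t_+^2\ge e^{-4}T^{-2/d}$. Integrating its derivative bound yields

$$\frac\ell8=\log\frac{p_-}{p_+}\le2e^4\,T^{2/d}\sqrt{r(H+L)}\,(t_+-t_-).$$

Since $\ell\ge L/2$, Eq. (14) follows. □

#### A.3.3 Proof of Proposition 1

Let $\tau=\min\{\kappa,\sigma/(10\sqrt T)\}$. Give one point the zero feature. Give the others features $(\tau_i,0,\dots,0)$ with distinct $\tau_i\in[\tau/2,\tau]$.

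The posterior variance of $\theta_1$ stays at least $1/1.01$, so its posterior mean satisfies $\mathbb Em_T^2\le0.01$. By Doob's inequality, $\max_{t\le T}|m_t|<1$ with probability at least $0.99$. Since $\beta_t\ge2\log(\pi^2/3)>2$, every nonzero feature then has a positive UCB score at every round. There are at least $T$ such features, so the zero feature is never queried.

If also $\theta_1\le-1$, then $s_T\ge\tau/2$. Both events hold with probability at least $\bar\Phi(1)-0.01>0.14$. □
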